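# Sharp Constants in Quantum Closeness Testing via the Content Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closeness testing asks whether two unknown $d$-dimensional quantum states are equal or $\varepsilon$-far in trace distance. It takes $\Theta(d/\varepsilon^2)$ copies at constant confidence, and repetition reaches failure probability $\delta$ with $O(d\log(1/\delta)/\varepsilon^2)$ copies.

We determine the copy complexity including its leading constant. With $n_1$ copies of one state and $n_2$ of the other, and $\varepsilon,\delta\to0$, it suffices that
$$\frac{n_1n_2}{n_1+n_2}\ \ge\ (1+o(1))\,\frac{d\sqrt{\log(1/\delta)}+2\log(1/\delta)}{\varepsilon^2},$$
and no tester does better when either term dominates. We also obtain the sharp worst-case constant for certifying a known state, and for testing independence between a quantum system and a classical label. The tester thresholds a ratio of content polynomials of Young diagrams. This statistic does for quantum states what the Huber statistic of Gupta and Price does for uniformity testing.

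## 1 Introduction

In *quantum closeness testing* we receive $n_1$ copies of an unknown state $\rho_1$ on $\mathbb C^d$ and $n_2$ copies of an unknown state $\rho_2$, and we may measure them jointly. With probability $1-\delta$ we must accept if $\rho_1=\rho_2$ and reject if $\frac12\|\rho_1-\rho_2\|_1\ge\varepsilon$. If $\rho_2$ is known, the problem is called *certification*. If $\rho_2=I/d$, it is *mixedness testing*, the quantum form of uniformity testing.

For constant $\delta$, all three problems take $\Theta(d/\varepsilon^2)$ copies. O'Donnell and Wright [OW15] proved this for mixedness, building on [CHW07], and Bădescu, O'Donnell and Wright [BOW19] extended the upper bound to two unknown states. For small $\delta$, the best published bound we know for growing $d$ repeats this test $O(\log\frac1\delta)$ times.

Much more is known classically. Gupta and Price [GP22] observed that bounds up to constants can rank testers in the wrong order. They showed that uniformity on $m$ elements can be tested with
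$$(1+o(1))\frac{\sqrt{m\log(1/\delta)}}{\varepsilon^2}+(2+o(1))\frac{\log(1/\delta)}{\varepsilon^2}\tag{1}$$
samples when one of the terms dominates, under a mild condition on $m$. Their recipe is to find a statistic of optimal variance and then repair its tails, and they suggested applying it beyond uniformity.

We carry this out for two unknown quantum states. The usual tools are missing here. There is no histogram with nearly independent entries, the states need not commute, and the null hypothesis contains states of every spectrum.

**Designing a new tester.** The basis-free substitute for a histogram is the Young diagram $\lambda$ produced by weak Schur sampling. The *content* of the box in row $i$ and column $j$ is $j-i$. The diagrams $\lambda_1,\lambda_2$ of the two samples and the diagram $\nu$ of the pooled sample can be measured simultaneously, by polynomial-size circuits [BOW19]. We have to choose a function of them to threshold. Throughout, let
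$$\bar n=\frac{n_1n_2}{n_1+n_2},\qquad L=\log\frac3\delta .$$

**Step 1: Read the target off the variance.** The sum of the contents of a diagram is the quantum collision count. A linear combination of the three sums estimates $\operatorname{Tr}(\rho_1-\rho_2)^2$ without bias [BOW19]. Its variance at $\rho_1=\rho_2=I/d$ is about $2/\bar n^2$, and its mean on a far pair is at least $4\varepsilon^2/d$. Gaussian tails would therefore give $\bar n\approx d\sqrt L/\varepsilon^2$. But when the states have a few large eigenvalues, the statistic resembles a $\chi^2$ variable with few degrees of freedom, whose tail is only exponential.

**Step 2: Multiply the contents.** We replace the sum of contents by the *content polynomial*
$$\omega_b(\lambda)=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}{b}\Big).$$
Its logarithm behaves like a Huber loss. It is quadratic in a row length well below $b$, and nearly linear in a row length well above $b$. The *content statistic* is
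$$S=\frac{\omega_{b_1}(\lambda_1)\,\omega_{b_2}(\lambda_2)}{\omega_{b_1+b_2}(\nu)},\qquad b_i\approx\frac{n_i}{2\sqrt L},$$
and the tester rejects when $S\ge e^L$.

**Theorem 1.1 (Content tester).** *There is an absolute constant $C$ such that, for all $d\ge2$ and $\varepsilon,\delta\in(0,1)$, the content tester with suitable parameters solves closeness testing whenever*
$$\bar n\ \ge\ (1+C\varepsilon)\,\frac{d\sqrt L+2L}{\varepsilon^2}.\tag{2}$$

This is (1) with $m=d^2$. Both constants are optimal over all quantum measurements.

**Theorem 1.2 (Optimality).** *Let $\varepsilon,\delta\to0$, with $d\ge2$ arbitrary. Every closeness tester has $\bar n\ge(2-o(1))L/\varepsilon^2$. If $L=o(d^2)$, it also has*
$$\bar n\ge(1-o(1))\,\frac{d\sqrt L}{\varepsilon^2}.$$
*The same bounds hold for the number of copies needed to certify the maximally mixed state on a subspace of dimension $2\lfloor d/2\rfloor$.*

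A tester that knows $\rho_2$ can prepare $\lceil n_1/\varepsilon\rceil$ copies of it, which makes $\bar n\ge n_1/(1+\varepsilon)$. So the two theorems give the following copy complexities, each up to a factor $1+o(1)$.

| Problem | $1\ll L\ll d^2$ | $L\gg d^2$ |
|---|---|---|
| Closeness, copies of each state | $2d\sqrt L/\varepsilon^2$ | $4L/\varepsilon^2$ |
| Certification, worst known state | $d\sqrt L/\varepsilon^2$ | $2L/\varepsilon^2$ |

In these regimes, not knowing the second state costs exactly a factor of two per state. Unequal supplies of copies matter only through $1/n_1+1/n_2$. The classical picture is different: closeness can be polynomially harder than uniformity [CDVV14], and the tradeoff between the two sample sizes is polynomial [BV15].

**Analysis of independence.** The statistic extends to $k\ge2$ samples. Suppose we receive copies of $\frac1k\sum_{i=1}^k|i\rangle\langle i|\otimes\rho_i$. We must decide whether this state is the product of its marginals or is $\varepsilon$-far from that product.

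**Theorem 1.3 (Independence).** *This problem can be solved with any*
$$n\ \ge\ (1+C\varepsilon)\,\frac{d\sqrt{(k-1)L}+2L}{\varepsilon^2}$$
*copies. The bound is optimal up to $1+o(1)$ when $\varepsilon,\delta\to0$, $k,d\to\infty$, and $L/(kd^2)$ tends to $0$ or $\infty$.*

### 1.1 Related work

The classical dependence on $\delta$ was found up to constants in [DGPP18] for identity, and in [DGKPP21] for closeness and independence. Sharp constants for a known classical null appear in [HM13, GP22, DMVW23, Kip26].

Recent work on quantum certification treats instance optimality [OWa25] and limited entanglement [WC26]. These results hold up to constants or logarithms, and they amplify confidence by repetition. The problem in Theorem 1.3 is known to take $\Theta(d\sqrt k/\varepsilon^2)$ copies at constant confidence [FSG23].

Our measurement is that of [BOW19], and only the processing of its outcome is new. The statistic is a quantum version of the Dirichlet Bayes factor for contingency tables [GD74], with Wishart matrices in place of Gamma variables. Its analysis passes through the Brézin–Gross–Witten integral, which is the Bessel function ${}_0F_1$ of matrix argument. The main terms of our estimate for it have the form predicted by the large-$N$ solution of Brézin and Gross [BG80]. For rigorous expansions, see [Nov20, BR24]. We need an error bound that is uniform in the argument, so we prove one directly.

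The hard instances in our lower bound are built from the quantum Paninski family of [OW15]. The proof refines the second moment method of [IS03], whose quantum form is due to [OWa25].

### 1.2 Future work

We do not find the optimal constant when $L=\Theta(d^2)$. There our bounds agree only up to a constant factor, and the corresponding classical regime was left open in [GP22]. We also leave open the constants for fixed $\varepsilon$, for unequal error probabilities, and for independence of two quantum systems.

## 2 Proof Overview

### 2.1 Concentration of the Content Statistic

**Setting.** We treat $k\ge2$ samples at once. Fix $t>0$ and integers $b_1,\dots,b_k\ge d$. Let $c=\sum_i b_i$ and $w_i=b_i/c$. Take $N_i\sim\mathrm{Poi}(tb_i)$ copies of $\rho_i$, independently, and set
$$S=\frac{\prod_i\omega_{b_i}(\lambda_i)}{\omega_c(\nu)}.$$
By Markov's inequality, it suffices to show that $\mathbb E S=1$ when the states are equal and that $\mathbb E S^{-1}\le 2e^{-2L}$ when they are far apart.

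**Completeness.** When the states are equal, the samples are a random labeling of the pooled sample. Averaging the numerator of $S$ over labelings gives exactly the denominator. So $\mathbb ES=1$, whatever the common state is.

**Soundness.** The operator measuring $\omega_c(\nu)$ equals $\mathbb E\,W^{\otimes N}$ for a Wishart matrix $W$. Conditioning on $W$ decouples the samples:
$$\mathbb E S^{-1}=e^{-ct}\,\mathbb E_W\prod_i\Phi_{b_i}(A_i),\qquad A_i=t\rho_i^{1/2}W\rho_i^{1/2}.\tag{3}$$
Here $\Phi_b$ is the Brézin–Gross–Witten integral, defined in (4) below.

**Analyzing the integral.** Write the eigenvalues of a $d\times d$ matrix $A\succeq0$ as $x_j(1+x_j)$ with $x_j\ge0$, and define
$$\Gamma(A)=\sum_j\big(2x_j-\log(1+x_j)\big),\qquad \Lambda(A)=\frac12\sum_{i,j}\log\frac{(1+x_i)(1+x_j)}{1+x_i+x_j}.$$

**Lemma 2.1.** *There is an absolute constant $C_0$ such that, for all integers $b\ge C_0d$ and all $A\succeq0$,*
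$$\big|\log\Phi_b(A)-b\,\Gamma(A)-\Lambda(A)\big|\le \frac{C_0d}{b}\,\Lambda(A).$$

The leading term is linear in $b$, so $\Phi_{b_i}\approx\Phi_c^{w_i}e^{(1-w_i)\Lambda}$. Moreover, $e^{-ct}\Phi_c(A_i)$ is exactly the density of a noncentral Wishart law with mean $I+t\rho_i$. Up to the factors involving $\Lambda$, then, (3) is the Hellinger affinity of explicit classical distributions. We bound it with a linear test function. That function may depend on the unknown states, since it appears only in the analysis.

For $k=2$ this gives, up to factors $1+O(\varepsilon)$,
$$\log\mathbb ES^{-1}\le\log 2+ \frac{dt^2}{2(d+2t)}-\frac{2t}{d+2t}\,\bar n\varepsilon^2 .$$
Choosing $t=2\sqrt L$ yields (2).

### 2.2 Optimality

The plain second moment method loses a constant in the exponent. Classically, one repairs this by restricting the second moment to the event that a quadratic statistic lies below the midpoint of its two means. We instead build an observable that imitates the indicator of that event. Its mean equals the probability of the event in a Gaussian model, and its second moment is at most that probability. This observable need not be bounded, positive, or commuting with the likelihood ratio, because the argument uses only Cauchy–Schwarz.

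### 2.3 Organization of the Appendix

Appendix A collects standard facts. Appendix B proves Theorem 1.1 and the upper bound in Theorem 1.3, given Lemma 2.1. Appendix C proves that lemma. Appendix D contains the lower bounds.

## References

- [BG80] E. Brézin, D. Gross. The external field problem in the large $N$ limit of QCD. *Phys. Lett. B*, 1980.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- [BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. *STOC*, 2019.
- [BR24] A. Bagyan, D. Richards. Complete asymptotic expansions for the normalizing constants of high-dimensional matrix Bingham and matrix Langevin distributions. arXiv:2402.08663.
- [BV15] B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. *NIPS*, 2015.
- [CDVV14] S. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
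- [CHW07] A. Childs, A. Harrow, P. Wocjan. Weak Fourier–Schur sampling, the hidden subgroup problem, and the quantum collision problem. *STACS*, 2007.
- [DGKPP21] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.
- [DGPP18] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.
- [DMVW23] T. Dang, W. McKelvie, P. Valiant, H. Wang. Improving Pearson's chi-squared test: hypothesis testing of distributions – optimally. arXiv:2310.09408.
- [DZ98] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- [For06] P. Forrester. Quantum conductance problems and the Jacobi ensemble. *J. Phys. A*, 2006.
- [FSG23] M. Fanizza, R. Salvia, V. Giovannetti. Testing identity of collections of quantum states: sample complexity analysis. *Quantum*, 2023.
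- [GD74] E. Gunel, J. Dickey. Bayes factors for independence in contingency tables. *Biometrika*, 1974.
- [GP22] S. Gupta, E. Price. Sharp constants in uniformity testing via the Huber statistic. *COLT*, 2022.
- [HM13] D. Huang, S. Meyn. Generalized error exponents for small sample universal hypothesis testing. *IEEE Trans. Inf. Theory*, 2013.
- [IS03] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [Juc74] A. Jucys. Symmetric polynomials and the center of the symmetric group ring. *Rep. Math. Phys.*, 1974.
- [Kip26] A. Kipnis. Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem. arXiv:2607.05223.
- [LP11] G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*, 2011.
- [MM13] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 2013.
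- [Nov20] J. Novak. On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304.
- [OW15] R. O'Donnell, J. Wright. Quantum spectrum testing. *STOC*, 2015.
- [OWa25] R. O'Donnell, C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010.
- [WC26] C. Wadhwa, S. Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460.

## A Background for Tester Analysis

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### A.1 Content operators

For a finite set $\mathcal I$ of $d$-dimensional registers, let
$$\Omega_b^{\mathcal I}=\sum_{\pi\in\mathrm{Sym}(\mathcal I)}b^{\,\mathrm{cyc}(\pi)-|\mathcal I|}\,\pi ,$$
where $\pi$ permutes the registers and $\mathrm{cyc}(\pi)$ is its number of cycles. This operator commutes with every permutation of $\mathcal I$ and with every $X^{\otimes\mathcal I}$.

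By Jucys' identity [Juc74], it acts as the scalar $\omega_b(\lambda)$ on the $\lambda$-isotypic subspace. Only diagrams with at most $d$ rows occur, so it is positive definite for $b\ge d$. If the samples occupy $\mathcal I_1,\dots,\mathcal I_k$, with union $\mathcal I$, then $S$ is the outcome of measuring the product of commuting operators
$$(\Omega_c^{\mathcal I})^{-1}\prod_i\Omega_{b_i}^{\mathcal I_i}.$$

Let $G$ be a $d\times c$ matrix of independent circular complex Gaussians with $\mathbb E|G_{ij}|^2=1/c$, and let $W=GG^\dagger$. Wick's formula gives $\mathbb E\,W^{\otimes\mathcal I}=\Omega_c^{\mathcal I}$.

For an integer $b\ge d$, define the entire function
$$\Phi_b(A)=\sum_{N\ge0}\frac{b^N}{N!}\operatorname{Tr}\big[A^{\otimes N}(\Omega_b^{[N]})^{-1}\big].\tag{4}$$
The following character expansion is standard.

**Lemma A.1.** *For $M\in\mathbb C^{d\times b}$ and Haar-random $U\in U(b)$,*
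$$\mathbb E\exp\Big(2\operatorname{Re}\sum_{i\le d,\,l\le b}\overline{M_{il}}\,U_{il}\Big)=\Phi_b(MM^\dagger/b^2).$$

*Proof.* Pad $M$ with zero rows. By phase invariance, the left side is $\sum_N\mathbb E|\operatorname{Tr}M^\dagger U|^{2N}/N!^2$. Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$, and let $s_\lambda$ be the Schur polynomial. Schur–Weyl duality and Schur orthogonality give
$$\mathbb E|\operatorname{Tr}M^\dagger U|^{2N}=\sum_{\lambda\vdash N}(f^\lambda)^2\frac{s_\lambda(MM^\dagger)}{s_\lambda(1^b)}.$$
The hook content formula says that $s_\lambda(1^b)=f^\lambda b^N\omega_b(\lambda)/N!$. The trace of $A^{\otimes N}$ on the $\lambda$-isotypic subspace is $f^\lambda s_\lambda(A)$. Substituting gives (4). ∎

### A.2 Probabilistic tools

**Fact A.2** (see [For06]). *For $b\ge2d$, the top-left $d\times d$ corner $V$ of a Haar-random element of $U(b)$ has density proportional to $\det(I-VV^\dagger)^{b-2d}$ on $\{\|V\|<1\}$.*

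**Fact A.3** ([BL76]). *If a probability density on a Euclidean space is $e^{-b|x|^2/2}$ times a log-concave function, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2/b$ for smooth real $f$.*

**Fact A.4** (Gärtner–Ellis, [DZ98]). *Suppose that $a_j\to\infty$ and $a_j^{-1}\log\mathbb Ee^{ya_jX_j}\to\mu y+\sigma^2y^2/2$ for all real $y$, where $\sigma>0$. Then for fixed $x>0$, both $\Pr[X_j\ge\mu+x]$ and $\Pr[X_j\le\mu-x]$ equal $\exp(-(1+o(1))a_jx^2/(2\sigma^2))$.*

**Fact A.5** ([MM13]). *If $f$ is $K$-Lipschitz on $U(d)^k$ for the $\ell_2$-sum of Frobenius distances, then under Haar measure $\Pr[f\ge\mathbb Ef+x]\le e^{-\Omega(dx^2/K^2)}$.*

## B The Content Statistic

We use the setting of Section 2.1.

### B.1 Completeness

**Lemma B.1.** *If $\rho_1=\dots=\rho_k$, then $\mathbb ES=1$.*

*Proof.* Condition on $N=\sum_iN_i$. The state is permutation invariant, so we may assign each of the $N$ registers independently to $\mathcal I_i$ with probability $w_i$. A permutation appears in $\prod_i\Omega_{b_i}^{\mathcal I_i}$ exactly when each of its cycles lies within one sample. Averaging over the assignment gives
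$$\mathbb E\prod_i\Omega_{b_i}^{\mathcal I_i}=\sum_\pi\pi\prod_{\text{cycles }\gamma\text{ of }\pi}\ \sum_iw_i^{|\gamma|}b_i^{1-|\gamma|}=\sum_\pi\pi\prod_\gamma c^{1-|\gamma|}=\Omega_c^{\mathcal I}.\qquad∎$$

### B.2 Decoupling the samples

Write $\Omega_c^{\mathcal I}=\mathbb E\,W^{\otimes\mathcal I}$. Given the $N_i$, the mean of $S^{-1}$ is
$$\mathbb E_W\prod_i\operatorname{Tr}\big[(\rho_i^{1/2}W\rho_i^{1/2})^{\otimes N_i}(\Omega_{b_i}^{[N_i]})^{-1}\big].$$
All terms are nonnegative, so we may sum over the Poisson weights. This proves (3).

Let $M_i=\sqrt t\,[\rho_i^{1/2},0]\in\mathbb C^{d\times c}$. Write $\mathbb E_i$ for expectation when $W=(G+M_i)(G+M_i)^\dagger$.

**Lemma B.2.** *The law of $W$ under $\mathbb E_i$ has density $f_i=e^{-ct}\Phi_c(A_i)$ with respect to the law of $GG^\dagger$. For Hermitian $X$ with $\|X\|\le r<1$,*
$$\frac1c\log\mathbb E_i\,e^{c\operatorname{Tr}XW}\le\operatorname{Tr}\big[(I+t\rho_i)X\big]+\frac{\operatorname{Tr}[(I/2+t\rho_i)X^2]}{1-r}.$$

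*Proof.* The density of $G+M_i$ with respect to $G$ is $\exp(2c\operatorname{Re}\operatorname{Tr}M_i^\dagger G-ct)$. Replacing $G$ by $GU$, with $U\in U(c)$, changes neither its law nor $GG^\dagger$. Averaging over $U$ and applying Lemma A.1 to $M=c\sqrt t\rho_i^{1/2}G$ gives $f_i$.

By Gaussian integration, the left side of the inequality equals
$$-\log\det(I-X)+t\operatorname{Tr}[\rho_iX(I-X)^{-1}].$$
For $|z|\le r$ we have $-\log(1-z)\le z+\frac{z^2}{2(1-r)}$ and $\frac z{1-z}\le z+\frac{z^2}{1-r}$, which gives the claim. ∎

Next we control the correction $\Lambda$. Define
$$\varphi(t)=\frac{dt^2}{2(d+2t)}.$$

**Lemma B.3.** *For $0<\kappa\le1$ and $0\le\alpha\le\kappa c/d$, we have $\mathbb E_i\,e^{\alpha\Lambda(A_i)}\le2e^{(1+\kappa)\alpha\varphi(t)}$.*

*Proof.* Let $x_j(1+x_j)$ be the eigenvalues of $A_i$, and let $\tau=\sum_jx_j$. Use $\log(1+z)\le z$, and then Jensen's inequality in each index:
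$$\Lambda(A_i)\le\frac12\sum_{j,l}\frac{x_jx_l}{1+x_j+x_l}\le\frac12\sum_j\frac{x_j\tau}{1+x_j+\tau/d}\le\varphi(\tau).$$

The quantity $\tau=\operatorname{Tr}(\sqrt{A_i+I/4}-I/2)$ is concave in $A_i$, and $\mathbb E_iA_i=t\rho_i(I+t\rho_i)$. Hence $\mathbb E_i\tau\le\operatorname{Tr}(t\rho_i)=t$.

Also, $\tau$ is the sum of the $1$-Lipschitz function $\sqrt{s^2+1/4}-1/2$ over the singular values $s$ of $\sqrt t\rho_i^{1/2}(G+M_i)$. By Mirsky's inequality, replacing $G$ by $G'$ changes $\tau$ by at most
$$\sqrt t\,\|\rho_i^{1/2}(G-G')\|_1\le\sqrt t\,\|G-G'\|_F.$$
The real coordinates of $G$ have variance $1/(2c)$. So Gaussian concentration shows that $\xi=(\tau/t-1)_+$ satisfies $\Pr[\xi>y]\le e^{-cty^2}$. In particular, $\mathbb E_ie^{ct\xi^2/2}\le2$.

Finally, $\varphi$ is increasing, $\varphi(\tau)/\tau^2$ is decreasing, and $\varphi(t)\le dt/4$. Therefore
$$\alpha\varphi(\tau)\le\alpha\varphi(t)(1+\xi)^2\le\alpha\varphi(t)\Big(1+\kappa+\frac{2\xi^2}\kappa\Big)\le(1+\kappa)\alpha\varphi(t)+\frac{ct\xi^2}2.\qquad∎$$

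### B.3 Soundness

**Lemma B.4.** *Let $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and suppose every $b_i\ge d/(4\varepsilon^2)$. Let $X_1,\dots,X_k$ be Hermitian, with $\|X_i\|\le2\varepsilon$ and $\sum_ib_iX_i=0$. Then*
$$\log\mathbb ES^{-1}\le\log2+(1+O(\varepsilon))(k-1)\varphi(t)+(1-3\varepsilon)\,Q,$$
*where*
$$Q=\sum_ib_i\Big(t\operatorname{Tr}\rho_iX_i+\frac{\operatorname{Tr}[(I/2+t\rho_i)X_i^2]}{1-2\varepsilon}\Big).$$

*Proof.* Apply Lemma 2.1 with $b_i$ and with $c$. The $\Gamma$ terms cancel because $b_i=w_ic$, leaving
$$\log\Phi_{b_i}(A_i)-w_i\log\Phi_c(A_i)\le\gamma_i\Lambda(A_i),\qquad\gamma_i=1-w_i+8C_0\varepsilon^2\le2.$$
Set $\kappa=3\varepsilon$. By (3) and $\sum_i w_iX_i=0$,
$$\mathbb ES^{-1}\le\mathbb E_W\prod_i\Big(f_i\,e^{(1-\kappa)c\operatorname{Tr}X_iW}\,e^{\gamma_i\Lambda(A_i)/w_i}\Big)^{w_i}.$$
Apply Hölder's inequality over $i$, and again within each factor:
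$$\mathbb ES^{-1}\le\prod_i\big(\mathbb E_ie^{c\operatorname{Tr}X_iW}\big)^{(1-\kappa)w_i}\ \prod_i\big(\mathbb E_ie^{\gamma_i\Lambda(A_i)/(\kappa w_i)}\big)^{\kappa w_i}.$$

By Lemma B.2 and $\sum_i b_i\operatorname{Tr}X_i=0$, the first product is at most $e^{(1-\kappa)Q}$.

Lemma B.3 applies to the second product because $\gamma_id/b_i\le8\varepsilon^2\le\kappa^2$. It gives the bound $2\exp((1+\kappa)\varphi(t)\sum_i\gamma_i)$. To finish, note that $\sum_i\gamma_i=(1+O(\varepsilon^2))(k-1)$. ∎

### B.4 Setting the parameters

We may assume that $\varepsilon$ is below any fixed small constant. For larger $\varepsilon$, run the tester at that constant and enlarge $C$. Set
$$t=2\sqrt{L/(k-1)},\qquad s=\frac{2t\varepsilon}{d+2t}\le\varepsilon .$$
Direct computation gives
$$-2\varepsilon ts+s^2\Big(\frac d2+t\Big)=-\varepsilon ts,\qquad\frac{2t}{d+2t}\Big(d\sqrt{(k-1)L}+2L\Big)=2L+(k-1)\varphi(t).\tag{5}$$
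We also use the bound $\Pr[\mathrm{Poi}(\mu)>n]\le e^{-(n-\mu)^2/(2n)}$, valid for $\mu\le n$.

*Proof of Theorem 1.1.* Here $k=2$. Let $b_i=\lfloor(1-2\varepsilon)n_i/t\rfloor$. Since $n_i\ge\bar n\ge d\sqrt L/\varepsilon^2$, we have $tb_i\ge(1-4\varepsilon)n_i$, and so $b_i\ge d/(4\varepsilon^2)$.

The tester draws the $N_i$ and answers arbitrarily if some $N_i>n_i$. This has probability at most $2e^{-2\varepsilon^2\bar n}\le2e^{-4L}\le e^{-L}$. Otherwise it rejects exactly when $S\ge e^L$.

If $\rho_1=\rho_2$, Lemma B.1 gives $\Pr[S\ge e^L]\le e^{-L}$.

If the states are far, choose a Hermitian $O$ with $O^2=I$ and $\operatorname{Tr}O(\rho_1-\rho_2)\ge2\varepsilon$. Take $X_1=-sw_2O$ and $X_2=sw_1O$. We have $tcw_1w_2=tb_1b_2/(b_1+b_2)\ge(1-4\varepsilon)\bar n$, so (5) gives
$$Q\le cw_1w_2\Big(-2\varepsilon ts+\frac{s^2(d/2+t)}{1-2\varepsilon}\Big)\le-(1-O(\varepsilon))\,\frac{2t}{d+2t}\,\bar n\varepsilon^2 .$$
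For large enough $C$, Lemma B.4, (2) and (5) now give $\mathbb ES^{-1}\le2e^{-2L}$. Hence $\Pr[S<e^L]\le2e^{-L}$.

In either case the error is at most $3e^{-L}=\delta$. ∎

*Proof of the upper bound in Theorem 1.3.* Let every $b_i=\lfloor(1-2\varepsilon)n/(kt)\rfloor$. Since $n/(kt)\ge(1+C\varepsilon)d/(4\varepsilon^2)$, we have $ct\ge(1-4\varepsilon)n$ and $b_i\ge d/(4\varepsilon^2)$. Take $\mathrm{Poi}(ct)$ copies and measure their labels. This produces the setting of Section 2.1, and it needs more than $n$ copies with probability at most $e^{-L}$.

Let $\bar\rho=\frac1k\sum_i\rho_i$. In the far case, $\Delta:=\frac1k\sum_i\|\rho_i-\bar\rho\|_1\ge2\varepsilon$. Choose Hermitian $O_i$ with $O_i^2=I$ and $\operatorname{Tr}O_i(\rho_i-\bar\rho)=\|\rho_i-\bar\rho\|_1$. Let $\bar O$ be their average, and take $X_i=-s(O_i-\bar O)$. Then
$$\frac1k\sum_i\operatorname{Tr}\rho_iX_i=-s\Delta,\qquad\frac1k\sum_iX_i^2\preceq s^2I,\qquad\frac1k\sum_i\operatorname{Tr}\rho_iX_i^2\le s^2+4s^2\Delta .$$
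It follows that $Q\le-(1-O(\varepsilon))\frac{2t}{d+2t}n\varepsilon^2$. The rest is as in the previous proof. ∎

## C Estimating the Unitary Integral (Lemma 2.1)

We derive an exact equation for the gradient of $\log\Phi_b$, with an error term involving its Hessian. We then determine the Hessian from a variance that log-concavity forces to be small.

**Setting.** Let $F(A)=\Phi_b(A/b^2)$ and $b'=b-d$, and assume $b/d$ exceeds a large constant. Fix $a\in[0,\infty)^d$ and put $s_i=\sqrt{a_i}$. At $A=\operatorname{diag}(a)$, define
$$y_i=\frac{\partial\log F}{\partial A_{ii}},\qquad g_{ij}=\frac{\partial^2\log F}{\partial A_{ij}\,\partial A_{ji}},\qquad h_{ij}=\frac{\partial^2\log F}{\partial A_{ii}\,\partial A_{jj}} .$$
These are real and continuous in $a$, and $g_{ii}=h_{ii}$. The off-diagonal first derivatives vanish, because $F$ is invariant under conjugation by diagonal unitaries. Also define
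$$e_i=-\sum_ja_jg_{ij},\qquad D_{ij}=b'+a_iy_i+a_jy_j .$$

Let $\langle\cdot\rangle$ denote expectation under Haar measure on $U(b)$ reweighted by $\exp(2\operatorname{Re}\sum_is_iU_{ii})$. Covariances under this measure are bilinear, and $\operatorname{Var}X=\operatorname{Cov}(X,\bar X)$. Let $V$ be the $d\times d$ corner of $U$, and let
$$R=(V-\langle V\rangle)(V-\langle V\rangle)^\dagger .$$

### C.1 Exact identities

**Lemma C.1.** *We have $y_i>0$, and*
$$\langle R_{ii}\rangle=dy_i-e_i,\qquad by_i+a_iy_i^2=1+e_i,\tag{6}$$
$$\operatorname{Var}R_{ij}=D_{ij}^2\,g_{ij}+D_{ij}\,y_iy_j+b'h_{ij}\qquad\text{for all }i,j,\tag{7}$$
$$\operatorname{Cov}(R_{ii},R_{jj})=D_{ii}D_{jj}\,h_{ij}+b'g_{ij}\qquad\text{for }i\ne j.\tag{8}$$

*Proof.* By Lemma A.1, differentiating $F(MM^\dagger)$ in $\overline{M_{il}}$ brings down $U_{il}$, and differentiating in $M_{il}$ brings down $\overline{U_{il}}$. Use $A_{pq}=\sum_lM_{pl}\overline{M_{ql}}$ and evaluate at $M=[\operatorname{diag}(s),0]$. With $\mu_i=s_iy_i$, we get for $i,j\le d$
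$$\langle V\rangle=\operatorname{diag}(\mu),\qquad\operatorname{Var}U_{ij}=y_i+a_jg_{ij},\qquad\operatorname{Cov}(U_{ij},U_{ji})=s_is_jg_{ij}.$$

Let $P=I-VV^\dagger$, so that $P_{ij}=\sum_{l>d}U_{il}\overline{U_{jl}}$. Derivatives in the zero columns $l>d$ survive only in pairs $(M_{pl},\overline{M_{ql}})$, and each pair acts as $\partial/\partial A_{pq}$. Therefore
$$\langle P_{ii}\rangle=b'y_i,\qquad\operatorname{Var}P_{ij}=b'^2g_{ij}+b'(h_{ij}+y_iy_j),$$
$$\operatorname{Cov}(P_{ij},\overline{U_{ij}})=b's_jg_{ij},\qquad\operatorname{Cov}(P_{ij},U_{ji})=b's_ig_{ij}.$$
For $i\ne j$, the same rules give
$$\operatorname{Cov}(P_{ii},P_{jj})=b'^2h_{ij}+b'g_{ij},$$
$$\operatorname{Cov}(P_{ii},\operatorname{Re}U_{jj})=b's_jh_{ij},\qquad\operatorname{Cov}(\operatorname{Re}U_{ii},\operatorname{Re}U_{jj})=s_is_jh_{ij}.$$

Since $\langle P_{ii}\rangle>0$, we have $y_i>0$. Summing $\operatorname{Var}U_{ij}$ over $j\le d$ gives the first part of (6). Row $i$ of $U$ is a unit vector, so $1=\langle P_{ii}\rangle+\mu_i^2+\langle R_{ii}\rangle$, which is the second part.

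Finally, expanding the definition of $R$ shows that
$$R_{ij}=\text{constant}-\big(P_{ij}+\mu_jU_{ij}+\mu_i\overline{U_{ji}}\big).$$
Insert the covariances above and use $\mu_is_i=a_iy_i$. This gives (7) and (8). ∎

### C.2 The Hessian

**Lemma C.2.** *For all $a$ and all $i,j$, we have $g_{ij}=-(1+O(d/b))\,y_iy_j/D_{ij}$.*

*Proof.* First suppose that every $e_i\ge0$.

We have $-\log\det(I-VV^\dagger)=\|V\|_F^2+\sum_{p\ge2}\operatorname{Tr}(VV^\dagger)^p/p$. Each term is a multiple of a power of a Schatten norm, and so is convex. The reweighting is log-linear, and $b-2d\ge b/2$. By Fact A.2, the law of $V$ therefore satisfies the hypothesis of Fact A.3. Apply that fact to the real and imaginary parts of $R_{ij}$, and use (6):
$$\operatorname{Var}R_{ij}\le\frac2b\langle R_{ii}+R_{jj}\rangle\le\frac{2d}b(y_i+y_j).$$
By (6) again, $y_iD_{ij}\ge\frac{b'}b\,y_i(b+a_iy_i)\ge\frac34$. The same holds for $y_jD_{ij}$. Hence
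$$\operatorname{Var}R_{ij}\le\frac{6d}bD_{ij}\,y_iy_j.\tag{9}$$

For $i\ne j$, combine (8) and (9) with Cauchy–Schwarz and $D_{ii},D_{jj}\ge b'$. This gives $b'|h_{ij}|\le\frac{6d}by_iy_j+|g_{ij}|$. For $i=j$, we have $h_{ii}=g_{ii}$. In both cases, (7) and (9) yield
$$\big|D_{ij}^2g_{ij}+D_{ij}y_iy_j\big|\le\frac{12d}bD_{ij}y_iy_j+\frac{D_{ij}^2|g_{ij}|}{b'}.$$
This is the claimed estimate. In particular, every $g_{ij}<0$.

It remains to remove the assumption on the $e_i$. Let $\mathcal A$ be the closed set of $a\in[0,\infty)^d$ at which all $g_{ij}\le0$. At $a=0$ all $e_i$ vanish, so the argument above shows that $0\in\mathcal A$. On $\mathcal A$ all $e_i\ge0$, so all $g_{ij}<0$ there. Thus $\mathcal A$ is also relatively open, and by connectedness it is the whole orthant. ∎

### C.3 Putting it together

*Proof of Lemma 2.1.* Write $a_i=b^2x_i(1+x_i)$. The positive root of $by+a_iy^2=1$ is $y_i^0=1/(b(1+x_i))$.

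Lemma C.2 and $\langle R_{ii}\rangle\ge0$ give $0\le e_i\le dy_i$. So (6) implies
$$b'y_i+a_iy_i^2\le1\le by_i+a_iy_i^2,$$
and hence $y_i^0\le y_i\le(b/b')y_i^0$.

Write $\simeq$ for equality up to a factor $1+O(d/b)$. Then $a_iy_i\simeq bx_i$ and $D_{ij}\simeq b(1+x_i+x_j)$. By Lemma C.2,
$$be_i\simeq\sum_j\frac{x_j}{(1+x_i)(1+x_i+x_j)}=\frac{\partial\Lambda}{\partial x_i}.$$
Subtracting the equation for $y_i^0$ from (6) gives
$$e_i=(y_i-y_i^0)\big(b+a_i(y_i+y_i^0)\big)\simeq b(1+2x_i)(y_i-y_i^0).$$
Now $da_i/dx_i=b^2(1+2x_i)$ and $b\,\partial\Gamma/\partial x_i=b^2(1+2x_i)y_i^0$. Therefore
$$\frac{\partial}{\partial x_i}(\log F-b\Gamma)=b^2(1+2x_i)(y_i-y_i^0)\simeq\frac{\partial\Lambda}{\partial x_i}\ \ge0 .$$
Integrate along the segment from $0$ to $x$. All three functions vanish at $0$, so the lemma follows. ∎

## D Lower Bounds

**Setting.** Let $d$ be even and $k\ge1$. Let $H_0=\operatorname{diag}(I_{d/2},-I_{d/2})$. Let $H=H_1\oplus\dots\oplus H_k$, where the $H_j$ are independent Haar conjugates of $H_0$.

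Fix $n_1,n_2>0$ and $\theta_1,\theta_2\in[-1,1]$, and put $\eta=2\varepsilon$. Under the null hypothesis, both states are $I/(kd)$. Under the alternative, they are
$$\rho_i^H=\frac{I+\eta\theta_iH}{kd},\qquad i=1,2 .$$
In this appendix, $\bar n=n_1\theta_1^2+n_2\theta_2^2$. We use three choices of parameters.

- For closeness, $k=1$ and $(\theta_1,\theta_2)=(n_2,-n_1)/(n_1+n_2)$. The alternative states are exactly $\varepsilon$-far from each other, and $\bar n=n_1n_2/(n_1+n_2)$ as before.
- For certification, $k=1$ and $(\theta_1,\theta_2)=(1,0)$, so that $\bar n=n_1$.
- For independence, $k$ is the number of labels and $(\theta_1,\theta_2)=(1,0)$.

**Lemma D.1.** *Suppose that $\varepsilon\to0$, $d\to\infty$, and $\ell=\bar n\eta^2/(d\sqrt k)$ satisfies $1\ll\ell\ll d\sqrt k$. Given $\mathrm{Poi}(n_i)$ copies of the $i$th state, every test errs with probability at least $e^{-(1+o(1))\ell^2/16}$, either under the null or on average over $H$.*

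We prove this in Section D.3, after two preliminary lemmas.

### D.1 Imitating a Gaussian event

Let $\mathcal H$ be the space of block-diagonal Hermitian matrices with $k$ traceless blocks of size $d$. Identify it isometrically with $\mathbb R^D$, where $D=k(d^2-1)$. We write $u\cdot z$ for the bilinear extension of its inner product to $\mathbb C^D$, and $Z$ for a standard Gaussian vector in $\mathbb R^D$.

An observable on the Poissonized sample is a family $Y=(Y_{N_1,N_2})$, with one operator for each pair of sample sizes. For any complex matrices $A=(A_1,A_2)$, define
$$\mathcal E_A[Y]=e^{-\operatorname{Tr}A_1-\operatorname{Tr}A_2}\sum_{N_1,N_2}\frac{\operatorname{Tr}[(A_1^{\otimes N_1}\otimes A_2^{\otimes N_2})\,Y_{N_1,N_2}]}{N_1!\,N_2!}.$$
When $A_i=n_i\rho_i$, this is the expectation of $Y$. Define $u_A\in\mathbb C^D$ and the matrix $B_A$ by
$$u_A\cdot z=\sum_i\theta_i\operatorname{Tr}A_iz\quad(z\in\mathcal H),\qquad B_A=\sum_i\theta_i^2A_i .$$
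Finally, let $K(z)_{N_1,N_2}=(I+\theta_1z)^{\otimes N_1}\otimes(I+\theta_2z)^{\otimes N_2}$.

The next lemma rests on a noncommutative form of the Poisson chaos expansion (compare [LP11]).

**Lemma D.2.** *Let $v>0$, and let $\phi$ be a real radial polynomial on $\mathbb R^D$. There is a Hermitian observable $Y$, with norms polynomial in $N_1+N_2$, that has the following properties.*

1. *If $u_A$ is real, then $\mathcal E_A[Y]=\mathbb E\,\phi(u_A+\sqrt vZ)$.*
2. *Suppose $u_A=p+\mathrm iq$ with $p,q$ real, $p\cdot q=0$, and $|q|\le r|p|$ for some $r\in[0,1)$. If $\|B_A\|\frac{1+r}{1-r}\le v$, then*
$$|\mathcal E_A[Y^2]|\le\mathbb E\,\phi(u'+\sqrt vZ)^2$$
*for any real $u'$ with $|u'|^2=|p|^2-|q|^2$.*

*Proof.* Let $f(u)=\mathbb E\phi(u+\sqrt vZ)$, which is a polynomial in $u\cdot u$. Define $Y=f(\partial_z)K(z)|_{z=0}$. Summing exponential series gives
$$\mathcal E_A[K(z)]=e^{u_A\cdot z},\qquad\mathcal E_A[K(z)K(z')]=e^{u_A\cdot(z+z')+\operatorname{Tr}B_Azz'}.$$
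The first identity gives $\mathcal E_A[Y]=f(u_A)$, which proves part 1.

Let $\mathsf B$ be the $D\times D$ matrix of the form $(z,z')\mapsto\operatorname{Tr}B_Azz'$. Its operator norm on $\mathbb C^D$ is at most $\|B_A\|$. Expanding $e^{\operatorname{Tr}B_Azz'}$ in the second identity gives
$$|\mathcal E_A[Y^2]|=\Big|\sum_j\frac{\nabla^jf(u_A)\cdot\mathsf B^{\otimes j}\nabla^jf(u_A)}{j!}\Big|\le\sum_j\frac{\|B_A\|^j\,|\nabla^jf(u_A)|^2}{j!}.$$

We now move $u_A$ to a real point. If $q=0$, let $\mathsf O=I$. Otherwise let $\tanh\beta=|q|/|p|$, and let $\mathsf O$ act as
$$\begin{pmatrix}\cosh\beta&\mathrm i\sinh\beta\\-\mathrm i\sinh\beta&\cosh\beta\end{pmatrix}$$
in the basis $p/|p|,\,q/|q|$, and as the identity on the orthogonal complement. Then $\mathsf O^{\mathsf T}\mathsf O=I$, so $f=f\circ\mathsf O$. Also $\|\mathsf O\|^2\le\frac{1+r}{1-r}$, and $u'=\mathsf Ou_A$ is real with $|u'|^2=|p|^2-|q|^2$.

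By the chain rule, the last sum is at most
$$\sum_j\frac{v^j|\nabla^jf(u')|^2}{j!}=\mathbb E\,\phi(u'+\sqrt vZ)^2.$$
The equality is Parseval's identity for the Hermite expansion. ∎

### D.2 The overlap of two alternatives

**Lemma D.3.** *For $s\ge0$, we have $\log\mathbb Ee^{s\operatorname{Tr}H_0H_1}\le\frac{s^2}2\big(1+\frac{4s}d+\frac2{d^2}\big)$.*

*Proof.* Let $r=d/2$, and let $V$ be the $r\times r$ corner of the unitary that defines $H_1$. Let $z_1,\dots,z_r$ be the eigenvalues of $2VV^\dagger-I$, and let $p_l=\sum_jz_j^l$. Then $\operatorname{Tr}H_0H_1=2p_1$.

By Fact A.2, $V$ is uniform on the unit ball of the operator norm. After reweighting by $e^{2sp_1}$, the $z_j$ therefore have density proportional to $e^{2sp_1}\prod_{i<j}(z_i-z_j)^2$ on $[-1,1]^r$. Write $\langle\cdot\rangle$ for expectation under this density.

Integrate by parts against the three vector fields whose $j$th components are $1-z_j^2$, $\;p_1(1-z_j^2)$ and $z_j(1-z_j^2)$. There are no boundary terms, and we obtain
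$$r\langle p_1\rangle=s\langle r-p_2\rangle,$$
$$2r\langle p_1^2\rangle=\langle(r-p_2)(1+2sp_1)\rangle,$$
$$2r\langle p_2\rangle=r^2-\langle p_1^2\rangle+2s\langle p_1-p_3\rangle .$$
The second identity gives $\langle p_1^2\rangle\le\frac12+sr$. Since $|p_1-p_3|\le r$, the third then gives $\langle r-p_2\rangle\le\frac r2+\frac{3s}2+\frac1{4r}$. So the first gives
$$\langle2p_1\rangle\le s\Big(1+\frac{6s}d+\frac2{d^2}\Big).$$
The left side is the derivative in $s$ of the quantity to be bounded. Integrating proves the lemma. ∎

### D.3 Proof of Lemma D.1

Let $\mathcal E_0$ denote expectation under the null, and $\mathcal E_1$ expectation under the alternative averaged over $H$. For each $(N_1,N_2)$, the null state is a multiple of the identity. So $\mathcal E_1[\,\cdot\,]=\mathcal E_0[\bar K\,\cdot\,]$, where $\bar K=\mathbb E_HK(\eta H)$.

Let $0\preceq T\preceq I$ be the rejection operator of a test, with errors $\alpha=\mathcal E_0[T]$ and $\beta=\mathcal E_1[I-T]$. For $Y$ as in Lemma D.2, Cauchy–Schwarz gives
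$$\mathcal E_1[Y]=\mathcal E_0[\bar KYT]+\mathcal E_1[Y(I-T)]\le\sqrt{\alpha\,\mathcal E_0[\bar K^2Y^2]}+\sqrt{\beta\,\mathcal E_1[Y^2]}.\tag{10}$$
We use that lemma with
$$v=\frac{\bar n(1+\eta)^2}{kd\,(1-2\eta)},$$
and we write $\zeta=\bar n\eta^2=\ell d\sqrt k$.

**One alternative.** For $A_i=n_i\rho_i^H$, we have $u_A=\frac{\bar n\eta}{kd}H$ and $\|B_A\|\le v$. So Lemma D.2 applies with $r=0$. The quantity $\zeta_1=|u_A|^2/v=(1-o(1))\zeta$ does not depend on $H$.

**Two alternatives.** Let $H'$ be an independent copy of $H$, and let $\xi=\operatorname{Tr}(HH')/(kd)$. With $A_i=\frac{n_i}{kd}(I+\eta\theta_iH')(I+\eta\theta_iH)$, we have
$$\mathcal E_0[\bar K^2Y^2]=\mathbb E_{H,H'}\,e^{\zeta\xi}\,\mathcal E_A[Y^2].$$
Put $J=H+H'$, so that $H'H=\frac12J^2-I+\frac12[J,H]$. Let $\tilde n=\sum_in_i\theta_i^3$, and let $(\cdot)_0$ remove the trace from each block. Then $u_A=p+\mathrm iq$, where
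$$p=\frac{\bar n\eta}{kd}J+\frac{\tilde n\eta^2}{2kd}(J^2)_0,\qquad\mathrm iq=\frac{\tilde n\eta^2}{2kd}[J,H].$$
Since $p$ commutes with $J$, we have $p\cdot q=0$. Since $|\tilde n|\le\bar n$ and $\|J\|\le2$,
$$|p|\ge(1-\eta)\frac{\bar n\eta}{kd}\|J\|_F,\qquad|q|\le\eta\,\frac{\bar n\eta}{kd}\|J\|_F .$$
Also $\|B_A\|\le\bar n(1+\eta)^2/(kd)$. So Lemma D.2 applies with $r=\eta/(1-\eta)$. Using $\|J\|_F^2=2kd(1+\xi)$, we get
$$|u'|^2/v\ge2\gamma\zeta(1+\xi),\qquad\gamma=\frac{(1-2\eta)^2}{(1+\eta)^2}=1-o(1).$$

**Choosing the event.** Let $\phi$ tend to the indicator of the ball $\{|x|^2\le v(D+\zeta/2)\}$ in $L^2(N(0,2vI))$, through radial polynomials. This is possible because polynomials are dense in that space and can be averaged over rotations.

For fixed problem parameters, the vectors $u'$ range over a bounded set. So the densities of $N(u',vI)$ are all at most a constant times that of $N(0,2vI)$, and the Gaussian expectations in Lemma D.2 converge uniformly.

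Let $\chi(|w|^2)=\Pr[|w+Z|^2\le D+\zeta/2]$, which is a decreasing function. In the limit, (10) becomes
$$\pi_1\le\sqrt{\alpha\pi_2}+\sqrt{\beta\pi_1},\qquad\pi_1=\chi(\zeta_1),\quad\pi_2=\mathbb E\,e^{\zeta\xi}\chi\big(2\gamma\zeta(1+\xi)\big).$$
Therefore
$$\max(\alpha,\beta)\ge\tfrac14\min\big(\pi_1,\ \pi_1^2/\pi_2\big).\tag{11}$$

**Gaussian estimates.** For $y>-1/2$,
$$\log\mathbb Ee^{-y(|w+Z|^2-D)}=D\Big(y-\frac12\log(1+2y)\Big)-\frac{y|w|^2}{1+2y}.\tag{12}$$
Recall that $D=(1-o(1))kd^2$ and $\zeta=o(kd^2)$. For $|w|^2=\zeta_1$, Fact A.4 therefore applies to $(|w+Z|^2-D)/\zeta$, with speed $\ell^2$, $\mu=1$ and $\sigma^2=2$. It gives
$$\pi_1=e^{-(1+o(1))\ell^2/16}.$$

To bound $\pi_2$, apply Chernoff's bound using (12) with $y=3\zeta/(4kd^2)=o(1)$. Writing $\gamma'=\gamma/(1+2y)$,
$$\chi\big(2\gamma\zeta(1+\xi)\big)\le\exp\Big(\frac{y\zeta}2+kd^2y^2-2\gamma'y\zeta(1+\xi)\Big)=\exp\Big(-\frac{9}{16}\ell^2+o(\ell^2)-2\gamma'y\,\zeta\xi\Big).$$
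Now apply Lemma D.3 to each of the $k$ blocks, with $s=(1-2\gamma'y)\zeta/(kd)=o(d)$. This gives $\mathbb Ee^{(1-2\gamma'y)\zeta\xi}\le e^{(1+o(1))\ell^2/2}$. Hence $\pi_2\le e^{-(1-o(1))\ell^2/16}$, and (11) completes the proof. ∎

### D.4 Proofs of the lower bounds

If $d$ is odd, we work in a subspace of dimension $d-1$. The bound $2L/\varepsilon^2$ does not involve $d$, and $d\to\infty$ in the other bounds, so nothing is lost.

*Proof of Theorem 1.2.* Use the closeness or the certification parameters.

Suppose first that $L=o(d^2)$. Assume that, along a subsequence, a tester has $\bar n\le(1-2\kappa)d\sqrt L/\varepsilon^2$ for a fixed $\kappa>0$. Scale both sample sizes up by a common factor so that $\bar n=(1-\kappa)d\sqrt L/\varepsilon^2$, and use the results as Poisson means. The probability of receiving too few copies to run the tester is $e^{-\Omega_\kappa(\bar n)}=o(\delta)$. So some Poissonized test has error at most $2\delta$. But Lemma D.1, with $\ell=4(1-\kappa)\sqrt L$, says that its error is at least $e^{-(1-\kappa)^2L(1+o(1))}$. This is a contradiction.

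For the bound $2L/\varepsilon^2$, fix $H=H_0$. All the states now commute. The problem is to tell fair coins from coins of bias $\varepsilon\theta_i$, given $n_i$ tosses of each. Under the null, the likelihood ratio $\mathsf L$ satisfies, for each fixed $y$,
$$\log\mathbb E\,\mathsf L^y=\sum_in_i\log\frac{(1+\eta\theta_i)^y+(1-\eta\theta_i)^y}2=\bar n\varepsilon^2\big(2y^2-2y+o(1)\big).$$
We may assume $\bar n\varepsilon^2\to\infty$. Indeed, on a subsequence where it stays bounded, we can multiply the sample sizes by an integer so that $1\ll\bar n\varepsilon^2\ll L$.

The two errors of any test sum to at least $\mathbb E\min(1,\mathsf L)\ge\Pr[\mathsf L\ge1]$. By Fact A.4, this probability is $e^{-(1+o(1))\bar n\varepsilon^2/2}$. Hence $\bar n\ge(2-o(1))L/\varepsilon^2$. ∎

*Proof of the lower bound in Theorem 1.3.* Fix a small $\kappa>0$, and use the independence parameters with $\eta=2\varepsilon/(1-\kappa)$. The null state is a product. Let $\bar H=\frac1k\sum_jH_j$. The trace distance from $\rho_1^H$ to the product of its marginals is
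$$\frac{\eta}{2kd}\sum_j\|H_j-\bar H\|_1\ge\frac\eta2\Big(1-\frac{\|\bar H\|_F}{\sqrt d}\Big).$$
This is at least $\varepsilon$ whenever $\|\bar H\|_F\le\kappa\sqrt d$.

Suppose $L=o(kd^2)$. The function $\|\bar H\|_F$ has mean at most $\sqrt{d/k}$ and is $2/\sqrt k$-Lipschitz in the underlying unitaries. By Fact A.5, the alternative fails to be $\varepsilon$-far with probability $e^{-\Omega(\kappa^2kd^2)}=o(\delta)$. Poissonization and Lemma D.1, as in the previous proof, give $n\ge(1-O(\kappa))\,d\sqrt{kL}/\varepsilon^2$.

Suppose instead that $L\gg kd^2$. Fix $H_j=(-1)^jH_0$, so that $\|\bar H\|_F\le\sqrt d/k$. The coin argument gives $n\ge(2-O(\kappa))L/\varepsilon^2$.

Letting $\kappa\to0$ completes the proof. ∎
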